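# The Exact Convergence Threshold of a Viscosity Scheme with an Operator-Valued Weight in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tianchai's viscosity scheme weights the current iterate by a positive operator $B$, but the hypotheses of its convergence theorem force $B$ to be scalar. We study the scheme for general $B$, with uniformly averaged mappings and weights of bounded variation. The limit then solves a different variational inequality. For nonincreasing steps and any nonempty closed convex set $C$, we find the exact threshold for the Lipschitz constant of the viscosity term. Below it, the scheme converges strongly to a single point, from every initial point and index, for every problem whose solutions lie in $C$. Above it, this fails. The threshold depends on the directions of $C$, the decay of the steps, and a one-sided interaction between the recession cone of $C$ and the essential spectrum. The case of equality is not decided.

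## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection, $\operatorname{rec}C=\{z:C+z\subset C\}$ for the recession cone, and $F(T)$ for the fixed-point set of $T$. A mapping is *$\theta$-averaged* if it equals $(1-\theta)I+\theta T$ with $T$ nonexpansive, and *firmly nonexpansive* if it is $\frac12$-averaged. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\delta>0$ if $\langle Ax,x\rangle\ge\bar\delta\|x\|^2$ for all $x$.

Let $f$ be a contraction with coefficient $\delta$, and let $T$ be nonexpansive with $\Omega=F(T)\neq\emptyset$. Extending Moudafi's method [1], Marino and Xu [2] studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.\tag{1.1}$$

For $0<\gamma\delta<\bar\delta$ and suitable steps, they proved strong convergence to the solution $w\in\Omega$ of

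$$\langle(A-\gamma f)w,y-w\rangle\ge0,\quad\forall y\in\Omega.\tag{1.2}$$

Their bound makes $A-\gamma f$ strongly monotone. Strong monotonicity also underlies Yamada's hybrid steepest descent method [3] and its version for sequences of mappings [4]. Ogura and Yamada [5] weakened it to paramonotonicity on $T(H)$ when $\dim H<\infty$ and $F(T)$ is bounded. Recently, Sulaver [6] found sharp thresholds for vanishing resolvent parameters in viscosity schemes with scalar weights and a contraction.

An operator weight appears in Tianchai's scheme [7]:

$$\begin{aligned}y_n&=\gamma_nW_nx_n+(1-\gamma_n)\sum_{i=1}^N\rho_iJ_{\mathcal M_i,\lambda_i}(x_n-\lambda_i\mathcal C_ix_n),\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)y_n.\end{aligned}\tag{1.3}$$

Here $W_n$ is a $W$-mapping built from two infinite families of strict pseudocontractions, $J_{\mathcal M_i,\lambda_i}$ is the resolvent of a maximal monotone $\mathcal M_i$, and $\mathcal C_i$ is cocoercive. The target set $\Omega$ consists of the common fixed points that also solve all the inclusions $0\in\mathcal C_ix+\mathcal M_ix$.

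**Theorem T** (see [7, Theorem 3.2]). *Suppose that $A,B$ are self-adjoint and strongly positive with coefficients $\bar\delta,\bar\beta$, that $\|A\|\le1$ and $\|B\|=\bar\beta\le1$, and that $\Omega\ne\emptyset$ and $0<\gamma\delta<\bar\delta$. Under the control conditions of [7], the iterates (1.3) converge strongly to the solution of (1.2).*

These hypotheses give $\langle Bx,x\rangle=\bar\beta\|x\|^2$ for all $x$, so $B=\bar\beta I$. We therefore ask: *if $B$ is not scalar, what does the scheme converge to, and how large may $\gamma\delta$ be?*

Write $h=\gamma f$ and $\ell=\gamma\delta>0$, so that $h:H\to H$ is an arbitrary $\ell$-Lipschitz mapping. We consider

$$x_{n+1}=\alpha_nh(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)Q_nx_n.\tag{1.4}$$

Fix a strongly positive $A$, a bounded self-adjoint $B\ge0$, a number $\theta\in(0,1)$, and sequences such that

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0\le\epsilon_n=o(\alpha_n)$;
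- **(C2)** $\beta_n\ge0$, $\sup_n\beta_n\|B\|<1$, and $\sum|\beta_{n+1}-\beta_n|<\infty$.

A *problem* is a sequence of $\theta$-averaged mappings $Q_n:H\to H$ that converges pointwise to a mapping $Q$, with $\emptyset\ne\Omega:=F(Q)\subset F(Q_n)$ for all $n$. An *orbit* is a sequence $\{x_n\}_{n\ge n_0}$ satisfying (1.4), where both $n_0$ and $x_{n_0}$ are arbitrary. Put

$$\beta=\lim\beta_n,\qquad M=(I-\beta B)^{-1},\qquad\sigma_n=\sum_{k<n}\alpha_k,\qquad s=\limsup_{n\to\infty}\frac{\log n}{\sigma_n}\in[0,\infty].$$

The inequality that replaces (1.2) is

$$w\in\Omega,\qquad\langle(A-h)w,M(y-w)\rangle\ge0,\quad\forall y\in\Omega.\tag{1.5}$$

To describe the threshold, let

$$a(z)=\langle Az,Mz\rangle,\qquad q(z)=\frac{a(z)}{\|z\|\,\|Mz\|},\qquad\varphi_t(z)=2t\,a(z)-t^2\|Mz\|^2.$$

For a cone $E$, the symbol $\inf_E$ denotes the infimum over the *unit vectors* of $E$, with $\inf\emptyset=\infty$. We put $\inf_{\rm ess}=\sup_E\inf_E$, where $E$ runs over the closed subspaces of finite codimension. For a quadratic form, this is the bottom of its essential spectrum. Define

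$$\begin{gathered}\ell_{\rm sol}(C)=\inf_{\operatorname{span}(C-C)}q,\qquad\ell_{\rm step}=\inf_{\|z\|=1}\frac{\langle(A+sI)z,Mz\rangle}{\|Mz\|},\\ \ell_\infty(C)=\Big(\sup_{0\le t_1\le t_2}\min\Big\{\inf_{\operatorname{rec}C}\varphi_{t_1},\ \inf_{\rm ess}\varphi_{t_2}\Big\}\Big)^{1/2},\end{gathered}\tag{1.6}$$

with $\ell_{\rm step}=\infty$ when $s=\infty$, and let

$$\Lambda(C)=\min\{\ell_{\rm sol}(C),\ \ell_{\rm step},\ \ell_\infty(C)\}.\tag{1.7}$$

Suppose that $\{\alpha_n\}$ is nonincreasing. If $\ell<\Lambda(C)$, every orbit of every problem with $\Omega\subset C$ converges strongly to the unique solution of (1.5) (Theorem 3.2). If $\ell>\Lambda(C)$, some such problem has, for a suitable $h$, an unbounded orbit or two orbits with different limits (Theorem 3.4).

For $A=I$, the formula has the following special cases. Let $K(\kappa)=2\sqrt\kappa/(1+\kappa)$. Let $\kappa$ and $\kappa_e$ be the ratios of the largest to the smallest point of the spectrum and of the essential spectrum of $M$, respectively.

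(i) For unrestricted problems, the threshold is $K(\kappa)$. It is less than $1$ unless $\beta B$ is scalar.

(ii) For problems with a unique solution, it is $\min\{K(\kappa_e),(1+s)K(\kappa)\}$. The first term is omitted in finite dimensions.

(iii) Suppose that $\dim H=\infty$, that $C$ is a line through $0$, and that $\beta B$ acts by one scalar on $C$ and by another on $C^\perp$. The threshold is $\min\{1,(1+s)K(\kappa)\}$ if the larger weight lies on $C$, but only $K(\kappa)$ if the smaller one does.

The asymmetry in (iii) comes from the constraint $t_1\le t_2$ in (1.6). It has no counterpart for scalar weights.

Several tools are borrowed. Passing to the inner product defined by $M$ is standard in variable metric splitting [8, 9]. It restores strong monotonicity when $\ell<\inf_Hq$, so the substance of our results is the range beyond this bound and its sharpness. The number $K(\kappa)$ is the Kantorovich constant, or first antieigenvalue, of $M$ [10]. Lemma 2.3 is a form of the S-lemma [11], and Lemma 3.1 uses Opial's identity [12] and Minty's argument. The last counterexample uses a curve that turns slowly through an orthonormal sequence, as in Hundal [13].

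## 2. Preliminaries

**Lemma 2.1** (see [14]).

(1) *If $Q$ is $\theta$-averaged and $G=I-Q$, then $\|Gx-Gy\|^2\le2\theta\langle Gx-Gy,x-y\rangle$.*

(2) *If $T_1,T_2$ are nonexpansive with a common fixed point, then $F(\frac12(T_1+T_2))=F(T_1)\cap F(T_2)$.*

(3) *Metric projections are firmly nonexpansive. If $Y$ is a closed convex cone, then $\langle x-P_Yx,u\rangle\le0$ for all $x\in H$ and $u\in Y$.*

**Lemma 2.2** (see [15]). *Let $\eta>0$, $E_n\ge0$ and $\sum|b_n|<\infty$. If $E_{n+1}\le(1-\eta\alpha_n)E_n+o(\alpha_n)+b_n$, then $E_n\to0$.*

Let $\ell'>0$. For a unit vector $z$ with $q(z)>\ell'$, the inequality $\varphi_t(z)\ge\ell'^2$ holds exactly on an interval $[t_-(z),t_+(z)]\subset(0,\infty)$. Its endpoints satisfy

$$t_-+t_+=\frac{2a(z)}{\|Mz\|^2},\qquad\frac1{t_-}+\frac1{t_+}=\frac{2a(z)}{\ell'^2}.\tag{2.1}$$

**Lemma 2.3.** *If $q>\ell'$ on the unit sphere of a subspace $E\neq\{0\}$, then $\sup_Et_-\le\inf_Et_+$. Consequently, every nonzero subspace $E$ satisfies*

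$$\sup_{t\ge0}\inf_E\varphi_t=\max\Big\{\inf_Eq,\,0\Big\}^2.\tag{2.2}$$

*Proof.* Suppose that $t_+(z')<t<t_-(z)$ for unit vectors $z,z'\in E$. The quadratic form $\varphi_t-\ell'^2\|\cdot\|^2$ is negative at both. After changing the sign of $z'$ if necessary, it is negative on the whole segment $[z,z']$.

By (2.1), $a(\cdot)-t\|M\cdot\|^2$ changes sign on this segment, so it vanishes at some point $u$ of it. Then $u\ne0$ and $q(u)^2\|u\|^2=\varphi_t(u)<\ell'^2\|u\|^2$, a contradiction.

This proves the first assertion, and hence "$\ge$" in (2.2). The reverse inequality follows from $\max_{t\ge0}\varphi_t(z)=\max\{q(z),0\}^2$ for unit $z$. □

We use the notation

$$[x,y]=\langle x,My\rangle,\quad|x|^2=[x,x],\quad D_n=I-\beta_nB,\quad M_n=D_n^{-1},\quad\|x\|_n^2=\langle x,M_nx\rangle,$$

$$b_n=|\beta_{n+1}-\beta_n|,\quad\pi_n=\alpha_n+\frac{\epsilon_n}{\alpha_n}+|\beta_n-\beta|,\quad\tau_n=\alpha_n\pi_n+b_n,\quad\bar\alpha_n=\sup_{k\ge n}\alpha_k.$$

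Thus $\pi_n\to0$, $\sum b_n<\infty$, and $m_*I\le D_n\le I$ for some $m_*>0$. The letter $L$ denotes constants that may change from line to line.

With $\Phi=A-h$, $G_n=I-Q_n$ and $g_n=G_nx_n$, scheme (1.4) becomes

$$x_{n+1}=x_n-D_ng_n-\alpha_n\Phi x_n+e_n,\qquad\|e_n\|\le L\alpha_n\|g_n\|+L\epsilon_n(1+\|x_n\|),\tag{2.3}$$

where $e_n=\alpha_nAg_n-\epsilon_nQ_nx_n$. Only (2.3) is used in the proofs. Its form is preserved if the origin is moved to a point $p$ and $h$ is replaced by $h(\cdot+p)-Ap$. We may therefore place the origin at any point of $\Omega$, and we assume from now on that $0\in\Omega$.

**Lemma 2.4.** *For every orbit and every $p\in\Omega$, we have $\|g_n\|^2\le2\theta\langle g_n,x_n-p\rangle$ and*

$$\begin{aligned}\|x_{n+1}-p\|_{n+1}^2\le{}&\|x_n-p\|_n^2-(1-\theta)\langle g_n,x_n-p\rangle-2\alpha_n[\Phi x_n,x_n-p]\\&+L\tau_n(1+\|x_n\|+\|p\|)^2,\end{aligned}\tag{2.4}$$

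*where $L$ is independent of the orbit, $n$ and $p$.*

*Proof.* The first inequality is Lemma 2.1(1). Since $D_n\le I$, it gives

$$\|x_n-p-D_ng_n\|_n^2\le\|x_n-p\|_n^2-2(1-\theta)\langle g_n,x_n-p\rangle.$$

Put $X=1+\|x_n\|+\|p\|$. Adding $e_n-\alpha_n\Phi x_n$ inside the norm changes its square by at most

$$-2\alpha_n[\Phi x_n,x_n-p]+L\alpha_n\|g_n\|X+L\alpha_n\pi_nX^2.$$

By Young's inequality, the middle term is at most $(1-\theta)\langle g_n,x_n-p\rangle+L\alpha_n^2X^2$. Finally, $\|M_{n+1}-M_n\|\le Lb_n$ and $\|x_{n+1}-p\|\le LX$, so changing the norm costs at most $Lb_nX^2$. □

## 3. Main Results

The first lemma treats bounded orbits and rescaled unbounded orbits by the same argument. It gives different weights to a weak limit and to the norm lost in passing to that limit.

**Lemma 3.1.** *Let $\Omega\subset C$ and $\ell<\ell_\infty(C)$.*

(a) *Every bounded orbit is relatively compact, and its cluster points lie in $\Omega$.*

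(b) *Every unbounded orbit satisfies $\liminf_n\bar\alpha_n\|x_n\|>0$.*

*Proof.* Each of $\inf_{\operatorname{rec}C}\varphi_t$ and $\inf_{\rm ess}\varphi_t$ is either continuous in $t$ or identically infinite. Hence there are $0<t_1<t_2$ and $\eta_0>0$ such that

$$\varphi_{t_1}(z)\ge(\ell^2+\eta_0)\|z\|^2\quad(z\in\operatorname{rec}C),\qquad\varphi_{t_2}(v_j)\ge(\ell^2+\eta_0)\|v_j\|^2-o(1)\quad(v_j\rightharpoonup0).\tag{3.1}$$

The second inequality uses the fact that the distance from a weakly null sequence to a closed subspace of finite codimension tends to zero.

In case (a), replace $t_1$ by $0$, put $Z=\Omega$ and $R_j=1$, and let $I_j$ consist of all indices of the orbit.

In case (b), suppose that the assertion fails. Choose $N_j\to\infty$ with $\bar\alpha_{N_j}(1+\|x_{N_j}\|)\to0$, and put $R_j=((1+\|x_{N_j}\|)/\bar\alpha_{N_j})^{1/2}$. Then

$$R_j\to\infty,\qquad x_{N_j}/R_j\to0,\qquad\bar\alpha_{N_j}R_j\to0.$$

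Let $N_j'>N_j$ be the first index with $\|x_{N_j'}\|\ge R_j$. Put $I_j=[N_j,N_j']$ and $Z=\operatorname{rec}\Omega\subset\operatorname{rec}C$.

In both cases write $u_n=x_n/R_j$ and $\Phi_n=\Phi x_n/R_j$ for $n\in I_j$, suppressing $j$. These vectors are uniformly bounded.

*Step 1: estimates on windows.* A *window* is a sequence of intervals $[m_j,n_j]\subset I_j$ with $m_j\to\infty$ and bounded *length* $\sigma_{n_j}-\sigma_{m_j}$. Passing to subsequences in $j$ is allowed throughout. For $y\in Z$ let

$$V_y(u)=t_1|u|^2+(t_2-t_1)|u-y|^2,\qquad\chi_n(y)=[\Phi_n,\,t_2u_n-(t_2-t_1)y].$$

Apply (2.4) with $p=0$ and with $p=R_jy\in\Omega$, and add the results with the nonnegative weights $t_1$ and $t_2-t_1$. The sum of the $\tau_n$ over a window tends to zero, so

$$V_y(u_{n_j})\le V_y(u_{m_j})-2\sum_{m_j\le n<n_j}\alpha_n\chi_n(y)+o(1).\tag{3.2}$$

We only use points $y$ in a fixed closed ball about $0$ containing all the $u_n$. Thus $2|\chi_n(y)|\le L_0$ for a fixed $L_0$.

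Put $d_n=\langle g_n,x_n\rangle$, and call $n\in I_j$ *good* if $d_n\le(\alpha_nR_j^3)^{1/2}$. By (2.4), $\sum_{m_j\le n<n_j}d_n=O(R_j^2)$ on a window. Therefore

$$\sum_{\substack{m_j\le n<n_j\\ n\text{ not good}}}\alpha_n\le\bar\alpha_{m_j}^{1/2}R_j^{-3/2}\sum_{m_j\le n<n_j}d_n=O\big((\bar\alpha_{m_j}R_j)^{1/2}\big)\to0.\tag{3.3}$$

*Step 2: limits along good indices.* A *selection* is a sequence of good indices $n_j\in I_j$ with $n_j\to\infty$, $u_{n_j}\rightharpoonup z$ and $|u_{n_j}-z|^2\to\rho$. Its *value* is $V=t_1|z|^2+t_2\rho$. Expanding the squares gives

$$\lim_jV_y(u_{n_j})=V+(t_2-t_1)|z-y|^2.\tag{3.4}$$

We show that $z\in Z$. Let $G=I-Q$. For any $y\in H$, the monotonicity of $G_{n_j}$ gives

$$\langle G_{n_j}y,x_{n_j}-y\rangle\le d_{n_j}+(2d_{n_j})^{1/2}\|y\|=o(R_j).$$

In case (a), it follows that $\langle Gy,z-y\rangle\le0$ for all $y$. Taking $y=z-rGz$ and $r\downarrow0$ yields $Gz=0$. In case (b), it follows that $\langle Gy,z\rangle\le0$ for all $y$. Thus $\|G(rz)\|^2\le2\langle G(rz),rz\rangle\le0$ for all $r>0$, and $z\in\operatorname{rec}\Omega$.

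Next, there is $\eta>0$ such that every selection satisfies

$$\liminf_j\chi_{n_j}(z)\ge\eta V.\tag{3.5}$$

To see this, put $v_j=u_{n_j}-z$, so that $\chi_{n_j}(z)=[\Phi_{n_j},t_1z+t_2v_j]$. In case (a), $[\Phi z,v_j]\to0$ and $\|h(u_{n_j})-h(z)\|\le\ell\|v_j\|$. Hence

$$2\chi_{n_j}(z)\ge\varphi_{t_2}(v_j)-\ell^2\|v_j\|^2-o(1).$$

In case (b), $\|h(x_{n_j})\|/R_j\le\ell\|z+v_j\|+o(1)$. Hence

$$\begin{aligned}2\chi_{n_j}(z)&\ge2[A(z+v_j),t_1z+t_2v_j]-\|M(t_1z+t_2v_j)\|^2-\ell^2\|z+v_j\|^2-o(1)\\&=\varphi_{t_1}(z)+\varphi_{t_2}(v_j)-\ell^2(\|z\|^2+\|v_j\|^2)-o(1).\end{aligned}$$

In both cases, (3.1) implies (3.5).

*Step 3: every value is zero.* Suppose that the supremum $V^*$ of all values, which is finite, is positive. For small $\Delta>0$, take a selection $\{n_j\}$ of value at least $V^*-\Delta^2$.

For large $j$, the interval $I_j$ extends by a length of at least $2\Delta$ to the left of $n_j$. This is clear in case (a). In case (b), its failure would give $V^*-\Delta^2\le2L_0\Delta$, by (3.2) with $y=0$ and $m_j=N_j$.

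By (3.3), there is consequently a selection $\{m_j\}$ with $\sigma_{n_j}-\sigma_{m_j}\to\Delta$. Let $y$ be its weak limit. Choose $k_j$ to minimize $\chi_k(y)$ among the good indices in $[m_j,n_j)$. We may assume that $\{k_j\}$ is a selection, with weak limit $z$ and value $V$.

Use (3.2) and (3.4) on $[k_j,n_j]$ with the point $z$, and on $[m_j,k_j]$ with the point $y$. They give

$$V^*-\Delta^2\le V+L_0\Delta,\qquad V+(t_2-t_1)|z-y|^2\le V^*+L_0\Delta.$$

Hence $V\ge V^*-O(\Delta)$ and $|z-y|=O(\sqrt\Delta)$, with constants independent of $\Delta$. By (3.5), $\liminf_j\chi_{k_j}(y)\ge\eta V^*/2$ when $\Delta$ is small. Now (3.2) on $[m_j,n_j]$, together with (3.3) and the choice of $k_j$, yields

$$V^*-\Delta^2\le V^*-\eta V^*\Delta.$$

This is false for small $\Delta$.

*Step 4: conclusion.* In case (a), let $n_j\to\infty$ be arbitrary. In case (b), let $n_j=N_j'$; here (3.2) with $y=0$ shows that $\liminf(\sigma_{N_j'}-\sigma_{N_j})>0$.

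By (3.3), there is a selection $m_j\le n_j$ with $\sigma_{n_j}-\sigma_{m_j}\to0$. Its value is zero, so $u_{m_j}$ converges strongly to some $z\in Z$. Then (3.2) gives $u_{n_j}\to z$ along the same subsequence. This proves (a). In case (b), $t_1>0$ forces $z=0$, which contradicts $\|u_{N_j'}\|\ge1$. □

**Theorem 3.2.** *Assume (C1) and (C2). Consider a problem with $\Omega\subset C$, and let $h$ be $\ell$-Lipschitz with $\ell<\min\{\ell_{\rm sol}(C),\ell_\infty(C)\}$.*

(1) *Every orbit either converges strongly to the unique solution of (1.5) or satisfies $\liminf_n\bar\alpha_n\|x_n\|>0$.*

(2) *If $\{\alpha_n\}$ is nonincreasing and $\ell<\Lambda(C)$, every orbit converges strongly to that solution. If $\ell<\inf_Hq$, the same holds without monotonicity of the steps.*

*Proof.* (1) By Lemma 3.1, we need only treat a bounded orbit, and then $\operatorname{dist}(x_n,\Omega)\to0$. Since $\ell<\ell_{\rm sol}(C)$ and $\|z\|\|Mz\|\ge|z|^2$, there is $\eta>0$ with

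$$[\Phi p-\Phi p',p-p']\ge\eta|p-p'|^2\qquad(p,p'\in\Omega).$$

Thus (1.5) has at most one solution, and for each $p\in\Omega$,

$$[\Phi x_n,x_n-p]\ge[\Phi p,x_n-p]+\eta|x_n-p|^2-o(1).\tag{3.6}$$

Summing (2.4) along any bounded orbit gives

$$\limsup_{n\to\infty}\frac1{\sigma_n}\sum_{n_0\le k<n}\alpha_k[\Phi x_k,x_k-p]\le0\qquad(p\in\Omega).\tag{3.7}$$

Let $w$ be a weak cluster point of the $\alpha_k$-weighted means of the orbit. Then $w\in\Omega$, and (3.6) and (3.7) give $[\Phi p,w-p]\le0$ for all $p\in\Omega$. Taking $p=w+r(y-w)$ and $r\downarrow0$ shows that $w$ solves (1.5).

It follows that $\liminf[\Phi w,x_n-w]\ge0$. By (2.4) and (3.6), the numbers $E_n=\|x_n-w\|_n^2$ satisfy

$$E_{n+1}\le(1-2\eta\alpha_n)E_n+o(\alpha_n)+Lb_n.$$

Lemma 2.2 gives $x_n\to w$.

(2) It suffices to prove boundedness. Put

$$c=\sup_{z\ne0}\frac{\ell\|z\|\|Mz\|-a(z)}{|z|^2},$$

so that $-[\Phi x,x]\le c|x|^2+L|x|$. Since $\|z\|\|Mz\|\ge|z|^2$, the inequality $\ell<\ell_{\rm step}$ implies $c<s$, and $\ell<\inf_Hq$ implies $c<0$.

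Let $c'>c$ with $c'\ge0$, and put $E_n=\|x_n\|_n^2$. By (2.4), $E_{n+1}\le(1+2c'\alpha_n+Lb_n)E_n$ whenever $n$ and $E_n$ are large enough. Also, $E_{n+1}\le L(1+E_n)$ always. Hence

$$\|x_n\|=O(e^{c'\sigma_n}).\tag{3.8}$$

If $c<0$, we take $c'=0$ and are done. Otherwise the steps are nonincreasing, and we may choose $c<c'<s$. For an unbounded orbit, Lemma 3.1(b) and (3.8) would give $\alpha_ne^{c'\sigma_n}\ge\eta'>0$ for large $n$. Then

$$e^{c'\sigma_{n+1}}-e^{c'\sigma_n}\ge c'\eta',$$

so $c'\sigma_n\ge\log n-O(1)$. This implies $s\le c'$, a contradiction. □

We turn to sharpness. The next lemma produces an orbit that escapes near a cone.

**Lemma 3.3.** *Let $Y$ be a closed convex cone and $\Sigma\subset Y$ a nonempty set of unit vectors. Let $\eta>0$, $c>c'>0$ and $0<\ell'<\ell$. Suppose that*

$$[x,u]\ge\eta\|x\|,\qquad\ell'\|Mu\|\langle x,u\rangle-[Ax,u]\ge c[x,u]\qquad(x\in Y,\ u\in\Sigma).\tag{3.9}$$

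*Then there is $\varepsilon\in(0,1)$ with the following property. Let $u:\mathbb R\to\Sigma$ be $\varepsilon$-Lipschitz, let $\Psi:H\to H$ be firmly nonexpansive with $\|\Psi x\|\le\varepsilon\|x\|$, and let $\lambda:\mathbb R\to[0,\infty)$ be nonincreasing, with*

$$\sum_n\lambda(c'\sigma_n)<\infty,\qquad\langle\Psi x,u(r)\rangle\le\lambda(r)e^r\quad\text{whenever }\|x\|\le e^r.\tag{3.10}$$

*Then $T=P_Y-\Psi$ is nonexpansive and $F(T)=Y\cap\Psi^{-1}(0)$. For $Q_n\equiv(1-\theta)I+\theta T$ and some $\ell$-Lipschitz $h$, there is an unbounded orbit.*

*Proof.* The assertions about $T$ follow from $T=\frac12(2P_Y-I)+\frac12(I-2\Psi)$ and Lemma 2.1. The constants below do not depend on $\varepsilon$, $u$, $\Psi$, $\lambda$ or the orbit.

For a unit vector $v$, put $H_vx=\ell'\langle x,v\rangle Mv/\|Mv\|$. Then $\|H_v\|=\ell'$, and $v\mapsto H_v$ is Lipschitz. Define $h(0)=0$ and $h(x)=H_{u(\log\|x\|)}x$ otherwise. For $0<\|x\|\le\|y\|$,

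$$\|h(y)-h(x)\|\le\ell'\|y-x\|+L\varepsilon\|x\|\log\frac{\|y\|}{\|x\|}\le(\ell'+L\varepsilon)\|y-x\|.$$

Thus $h$ is $\ell$-Lipschitz for small $\varepsilon$.

Choose $N$ so large that $\sqrt{m_*}\,e^{c'\sigma_N}\ge1$ and that $\sup_{k\ge N}\pi_k$, $\sum_{k\ge N}b_k$ and $\sum_{k\ge N}\lambda(c'\sigma_k)$ are at most $\varepsilon$. Start at a point $x_N\in Y$ of large norm, and put $r_k=\log\|x_k\|_k$. We prove by induction that

$$\operatorname{dist}(x_k,Y)\le\sqrt\varepsilon\,\|x_k\|,\qquad r_k\ge c'\sigma_k.\tag{3.11}$$

Assume (3.11) for $N\le k\le n$. For these $k$ we have $\|x_k\|\ge1$ and $g_k=\theta(x_k-P_Yx_k+\Psi x_k)$. Hence both $\|g_k\|$ and $\|x_{k+1}-x_k\|$ are at most $L\sqrt\varepsilon\|x_k\|$. Since $\|I-\theta D_k\|\le1-\theta m_*$,

$$\|x_{k+1}-P_Yx_k\|\le\big((1-\theta m_*)\sqrt\varepsilon+L\varepsilon\big)\|x_k\|\le\sqrt\varepsilon\,\|x_{k+1}\|$$

for small $\varepsilon$. This proves the first part of (3.11) at $n+1$. By (3.9), the numbers $U_k=\langle x_k,M_ku(r_k)\rangle$ therefore satisfy

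$$L^{-1}e^{r_k}\le U_k\le Le^{r_k}\qquad(N\le k\le n+1).\tag{3.12}$$

Write $u_k=u(r_k)$ and $\Delta_k=r_{k+1}-r_k$, noting that $|\Delta_k|\le1$. By (2.3),

$$U_{k+1}-U_k=\langle x_{k+1},M_{k+1}u_{k+1}-M_ku_k\rangle-\langle g_k,u_k\rangle+\langle e_k-\alpha_k\Phi x_k,M_ku_k\rangle.$$

The first term is at least $-L(b_k+\varepsilon|\Delta_k|)U_k$. The second is at least $-L\lambda(c'\sigma_k)U_k$, by Lemma 2.1(3) and (3.10). For the third, use $\|h(x_k)-H_{u_k}x_k\|\le L\varepsilon\|x_k\|$ and apply (3.9) to $P_Yx_k$. This bounds it below by $(c-L\sqrt\varepsilon)\alpha_kU_k$.

Since $\log(1+y-y')\ge y-y^2-2y'$ for $y\ge0$ and $0\le y'\le\frac12$, we obtain

$$\log\frac{U_{k+1}}{U_k}\ge(c-L\sqrt\varepsilon)\alpha_k-L\big(b_k+\lambda(c'\sigma_k)\big)-L_1\varepsilon|\Delta_k|.$$

By (2.4), $\Delta_k\le L(\alpha_k+b_k)$, and so $|\Delta_k|\le2L(\alpha_k+b_k)-\Delta_k$. Insert this, sum over $N\le k\le n$, and use (3.12). For small $\varepsilon$ the result is

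$$(1-L_1\varepsilon)(r_{n+1}-r_N)\ge c'(\sigma_{n+1}-\sigma_N)-L_2,\qquad L_1\varepsilon\le\tfrac12.$$

If $x_N$ is chosen with $r_N\ge c'\sigma_N+2L_2$, then $r_{n+1}\ge c'\sigma_{n+1}$. This closes the induction, and $\|x_n\|\to\infty$. □

**Theorem 3.4.** *Assume (C1) and (C2), and let $\ell>\max\{\Lambda(C),0\}$. There are a nonexpansive $T:H\to H$ with $\emptyset\ne F(T)\subset C$ and an $\ell$-Lipschitz $h$ such that (1.4), with $Q_n\equiv(1-\theta)I+\theta T$, has an unbounded orbit or two orbits with different strong limits.*

*Proof.* Place the origin in $C$, and put $\ell_{\rm ess}=\inf_{\rm ess}q$.

*Case 1: $\ell>\ell_{\rm sol}(C)$.* The set $C-C$ is convex and symmetric, so every vector of its span is a multiple of one of its elements. After a translation, $C$ therefore contains a segment $\Omega=[-\rho z,\rho z]$, where $\rho>0$, $\|z\|=1$ and $\eta_0:=\ell\|Mz\|-a(z)>0$. Take

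$$T=P_\Omega,\qquad h(x)=\ell\langle x,z\rangle\frac{Mz}{\|Mz\|},\qquad p=\rho z.$$

For $\rho/2\le\xi\le\rho$, we have $[\Phi(\xi z),\xi z-p]=\eta_0\xi(\rho-\xi)\ge\eta_0\|\xi z-p\|^2$. Hence

$$[\Phi x,x-p]\ge\eta_0\|x-p\|^2-L\operatorname{dist}(x,\Omega)\qquad(\|x-p\|\le\rho/2).$$

Also, $\langle g_n,x_n-p\rangle\ge\theta\operatorname{dist}(x_n,\Omega)^2$. By (2.4) and Young's inequality, there is $\eta>0$ such that $E_n=\|x_n-p\|_n^2$ satisfies

$$E_{n+1}\le(1-\eta\alpha_n)E_n+L\alpha_n\pi_n+Lb_n\qquad\text{as long as }E_n\le\rho^2/4.$$

Start at $x_N=p$ with $N$ large. By induction, $E_n\le\rho^2/8+L\sum_{N\le k<n}b_k\le\rho^2/4$. Lemma 2.2 then gives $x_n\to p$. The same argument gives an orbit converging to $-p$.

*Case 2: $\ell>\ell_{\rm step}$.* Choose $\ell'\in(0,\ell)$, a unit vector $z$ and a number $c'$ such that

$$c:=\frac{\ell'\|Mz\|-a(z)}{|z|^2}>c'>s.$$

Then (3.9) holds for $Y=\mathbb R_+z$ and $\Sigma=\{z\}$. Take $u\equiv z$ and $\lambda(r)=e^{-r}$, and let $\Psi$ be $\varepsilon$ times the projection onto the closed unit ball. Since $c'>s$, the series $\sum e^{-c'\sigma_n}$ converges. Lemma 3.3 gives an unbounded orbit, with $F(T)=\{0\}$.

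For the remaining cases, call a family of unit vectors *decoupled* if the spaces $\operatorname{span}\{v,Av,Mv\}$ of its members are mutually orthogonal. Adding a vector to a finite decoupled family imposes only finitely many continuous linear conditions on it.

*Case 3: $\ell>\ell_{\rm ess}$.* Here $\dim H=\infty$, and every closed subspace $E$ of finite codimension contains a unit vector with $q<\ell$. It also contains one with $q>0$. To find it, project onto $E$ a weakly null sequence of unit approximate eigenvectors of $M$, and use the strong positivity of $A$.

The unit sphere of $E$ is connected, so we can choose a decoupled sequence $\{v_k\}_{k\ge1}$ with $0\le q(v_k)\le\ell$. Let $W$ be its closed span, and put

$$h(x)=\sum_k\Big(q(v_k)\langle x,v_k\rangle+\frac1k\Big)\frac{Mv_k}{\|Mv_k\|}.$$

This mapping is $\ell$-Lipschitz, and $-[\Phi x,v_k]=\|Mv_k\|/k\ge1/k$ for all $x\in W$.

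Choose finite integer intervals $I_k\subset[k,\infty)$ on which $\pi_n\le k^{-4}$ and for which $S_k:=\sum_{I_k}\alpha_n\ge k^2$. Put $\lambda_k=1/\#I_k$ and

$$Tx=\sum_k(1-\lambda_k)\langle x,v_k\rangle v_k.$$

Then $T$ is nonexpansive, $F(T)=\{0\}$, and $\theta\operatorname{dist}(x_n,W)\le\|g_n\|$.

Suppose that some orbit is bounded. By (2.4), $\sum_{I_k}\|g_n\|^2\le LS_k$ for large $k$. The Cauchy–Schwarz inequality gives $\sum_{I_k}\alpha_n\|g_n\|\le Lk^{-2}S_k$. By (2.3), the uniformly bounded numbers $\zeta_n=\langle x_n,M_nv_k\rangle$ satisfy

$$\zeta_{n+1}-\zeta_n\ge\frac{\alpha_n}k-L(\lambda_k+\alpha_n\|g_n\|+\tau_n).$$

Summing over $I_k$ gives $S_k(k^{-1}-Lk^{-2})\le L$, which is false for large $k$. Thus every orbit is unbounded.

*Case 4: none of the above.* Then $\ell_\infty(C)<\ell\le\min\{\ell_{\rm sol}(C),\ell_{\rm ess}\}$. Fix $\ell'\in(\ell_\infty(C),\ell)$, and use the functions $t_\pm$ associated with $\ell'$. We have $q>\ell'$ on $\operatorname{span}(C-C)\supset\operatorname{rec}C$ and on some closed subspace $E_0$ of finite codimension.

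First we find the directions of escape. Let $t_1$ be the supremum of $t_-$ over the unit vectors of $\operatorname{rec}C$, or $0$ if there are none. By Lemma 2.3, $\inf_{\operatorname{rec}C}\varphi_{t_1}\ge\ell'^2$. Since $\ell'>\ell_\infty(C)$, it follows that $\inf_{\rm ess}\varphi_t<\ell'^2$ for all $t\ge t_1$. In particular $\dim H=\infty$. By continuity, the same inequality holds for all $t\ge t_0$, with some $t_0<t_1$.

Let $E\subset E_0$ be closed and of finite codimension. By Lemma 2.3, the positive number $t_E=\inf_Et_+$ satisfies $\inf_E\varphi_{t_E}\ge\ell'^2$. Hence $0<t_E<t_0<t_1$.

We can therefore choose a unit vector $z\in\operatorname{rec}C$ with $t_-(z)>t_0$, and then unit vectors $v_0,v_1,\ldots\in E_0$ with $t_+(v_k)<t_0$, such that $\{z,v_0,v_1,\ldots\}$ is decoupled. Passing to a subsequence, put

$$a_1=a(z),\qquad\nu_1=\|Mz\|^2,\qquad a_2=\lim a(v_k),\qquad\nu_2=\lim\|Mv_k\|^2.$$

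Fix $t\in(t_0,t_-(z))$. Both roots of $\nu_iX^2-2a_iX+\ell'^2$ lie in $(t,\infty)$ when $i=1$, and both lie in $(0,t)$ when $i=2$. Using the formulas (2.1) for the roots, we get

$$2ta_i-t^2\nu_i<\ell'^2\ \ (i=1,2),\qquad a_1>t\nu_1,\qquad a_2<t\nu_2,\qquad a_1<\frac{\ell'^2}t<a_2.\tag{3.13}$$

Choose $\omega>0$ so that $a_1+\omega^2a_2=t\nu$, where $\nu=\nu_1+\omega^2\nu_2$. Put $\Gamma=\ell'\sqrt{\nu/(1+\omega^2)}$. The first inequalities in (3.13) give $t^2\nu<\ell'^2(1+\omega^2)$. Together with $a_1<a_2$, this yields

$$\Gamma(1+\omega^2)>a_1+\omega^2a_2,\qquad\Gamma>a_1.\tag{3.14}$$

Next we verify (3.9). Let $W_+$ be the closed convex cone generated by the $v_k$, and put

$$Y=\{\xi z+v:v\in W_+,\ \|v\|\le\omega\xi\},\qquad\Sigma=\Big\{\frac{z+\omega v'}{\sqrt{1+\omega^2}}:v'\in W_+,\ \|v'\|=1\Big\}.$$

Take $x=\xi z+v\in Y$, and let $u\in\Sigma$ correspond to $v'$. By decoupling and the nonnegativity of the coordinates, both $\|x\|$ and $[x,u]$ lie between fixed positive multiples of $\xi$. With $\zeta=\langle v,v'\rangle\in[0,\omega\xi]$, decoupling also gives

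$$\sqrt{1+\omega^2}\,\big(\ell'\|Mu\|\langle x,u\rangle-[Ax,u]\big)\ge\Gamma(\xi+\omega\zeta)-a_1\xi-a_2\omega\zeta-L\iota\xi,\tag{3.15}$$

where $\iota=\sup_k\big(|a(v_k)-a_2|+\big|\|Mv_k\|^2-\nu_2\big|\big)$.

Without its last term, the right side of (3.15) is affine in $\zeta$. By (3.14), it is a positive multiple of $\xi$ at both $\zeta=0$ and $\zeta=\omega\xi$. Discarding finitely many $v_k$ and renumbering makes $\iota$ as small as we wish. Thus (3.9) holds for some $\eta,c>0$.

Finally, put $c'=c/2$ and take $\varepsilon$ from Lemma 3.3. For large $R$, let $v'(r)=v_0$ when $r\le0$. On $[kR,(k+1)R]$, let $v'(r)$ move at constant speed along the quarter circle from $v_k$ to $v_{k+1}$. The corresponding curve $u(r)\in\Sigma$ is $\varepsilon$-Lipschitz.

Choose decreasing numbers $\lambda_k\in(0,\varepsilon]$ with

$$\lambda_k\cdot\#\{n:c'\sigma_n<(k+1)R\}\le2^{-k},$$

and put $\Psi x=\sum_k\lambda_k\langle x,v_k\rangle v_k$. Then (3.10) holds with $\lambda(r)=\lambda_k$ on $[kR,(k+1)R)$ and $\lambda(r)=\lambda_0$ for $r<0$. Lemma 3.3 gives an unbounded orbit, with $F(T)=\mathbb R_+z\subset C$. □

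**Remark 3.5.**

(1) By (2.2) with $E=H$, we have $\Lambda(C)\ge\inf_Hq=\Lambda(H)$. If $s=0$, as for $\alpha_n=(n+1)^{-p}$ with $0<p<1$, equality holds for every $C$. Information about the solution set can raise the threshold only when $s>0$.

(2) Formula (2.2) also shows that $\ell_\infty(C)=\max\{\ell_{\rm ess},0\}$ for bounded $C$, and that $\ell_\infty(C)$ can be omitted from (1.7) when $\dim H<\infty$.

(3) If $M$ is scalar, then $q(z)=\langle Az,z\rangle$ on the unit sphere, and taking $t_1=t_2$ gives $\ell_\infty(C)=\min\{\inf_{\operatorname{rec}C}q,\ell_{\rm ess}\}$. Hence Case 4 occurs only for a nonscalar weight.

(4) The orbits in Cases 1, 2 and 4 start at a large index. Equivalently, finitely many terms of the parameter sequences are discarded, which changes neither (C1), (C2) nor $\Lambda(C)$.

## 4. Applications

**Theorem 4.1.** *In (1.3), let $W_n$, $\mathcal M_i$, $\mathcal C_i$, $\lambda_i$, $\rho_i$ and $\Omega\ne\emptyset$ be as in [7, Theorem 3.2], and let $\gamma_n\in(0,1)$ converge to a point of $(0,1)$. Let $A$ be strongly positive, let $B\ge0$ be bounded and self-adjoint, and assume (C1) and (C2). Suppose that either*

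(1) *$0<\gamma\delta<\inf_Hq$, or*

(2) *$\{\alpha_n\}$ is nonincreasing and $0<\gamma\delta<\Lambda(\Omega)$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique $w\in\Omega$ satisfying*

$$\langle(I-\beta B)^{-1}(A-\gamma f)w,\,y-w\rangle\ge0,\quad\forall y\in\Omega.\tag{4.1}$$

*Proof.* Write $y_n=Q_nx_n$. By [7, (3.12), (3.17), (3.39)–(3.41)], the mappings $Q_n$ are nonexpansive, fix every point of $\Omega$, and converge pointwise to a mapping with fixed-point set $\Omega$. These facts use only the present hypotheses on the mappings and on $\gamma_n$.

By its definition, $W_n$ is $\mu_1$-averaged, where $\mu_1\in(0,1)$ is its first weight. Hence $Q_n$ is $\theta$-averaged with $\theta=1-(1-\mu_1)\inf_n\gamma_n$. Apply Theorem 3.2 and Remark 3.5(1) with $C=\Omega$, and note that $\|y_n-w\|\le\|x_n-w\|$. □

For scalar $B$, inequality (4.1) is (1.2), and $\inf_Hq\ge\bar\delta$. Thus Theorem 4.1 contains Theorem T, without the bounded-variation conditions that [7] imposes on $\alpha_n$, $\epsilon_n$ and $\gamma_n$. For other weights, the change of inequality is unavoidable.

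**Theorem 4.2.** *If $\beta B$ is not scalar, there are a problem and a constant $h$ for which no orbit of (1.4) converges strongly to the solution of (1.2).*

*Proof.* Choose a unit vector $z$ that is not an eigenvector of $M$. Take $Q_n\equiv(1-\theta)I+\theta P_{\mathbb Rz}$ and $h\equiv v:=Mz-\langle Mz,z\rangle z\ne0$. Since $v\perp z$, the solution of (1.2) is $0$. If $x_n\to0$, then (3.7) with $p=z$ gives $\|v\|^2=\langle v,Mz\rangle\le0$, a contradiction. □

**Theorem 4.3.** *Let $A=I$, and let $K$, $\kappa$, $\kappa_e$ be as in Section 1, with the convention $K(\kappa_e)=\infty$ if $\dim H<\infty$.*

(1) *$\Lambda(H)=K(\kappa)$, and $\Lambda(\{p\})=\min\{K(\kappa_e),(1+s)K(\kappa)\}$ for every $p\in H$.*

(2) *Let $B$ be a compact perturbation of a scalar operator, and let $\alpha_n=1/(n+1)$. All orbits converge strongly to the solution, for every uniquely solvable problem and every contraction $h$, if and only if $\kappa\le7+4\sqrt3$.*

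(3) *Let $\dim H=\infty$, $z\ne0$, $Mz=mz$, and $M=m'I$ on $z^\perp$. Then*

$$\Lambda(\mathbb Rz)=\begin{cases}\min\{1,(1+s)K(\kappa)\},&m\ge m',\\ K(\kappa),&m<m'.\end{cases}$$

*Proof.* (1) For unit vectors $v$, we have $\varphi_t(v)=1-\|(I-tM)v\|^2$. By (2.2) and the spectral theorem,

$$\Big(\inf_Hq\Big)^2=1-\min_{t\ge0}\|I-tM\|^2=1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^2=K(\kappa)^2.$$

Hence $\Lambda(H)=K(\kappa)$ and $\ell_{\rm step}=(1+s)K(\kappa)$. The same computation on the essential spectrum gives $\ell_\infty(\{p\})=K(\kappa_e)$, while $\ell_{\rm sol}(\{p\})=\infty$.

(2) Here $s=1$ and $K(\kappa_e)\ge1$. By Theorems 3.2 and 3.4, the stated property is equivalent to $2K(\kappa)\ge1$, that is, to $\sqrt\kappa\le2+\sqrt3$.

(3) We have $\ell_{\rm sol}(\mathbb Rz)=1$ and

$$\ell_\infty(\mathbb Rz)^2=1-\inf_{0\le t_1\le t_2}\max\{(1-t_1m)^2,(1-t_2m')^2\}.$$

If $m\ge m'$, the choice $t_1=1/m$, $t_2=1/m'$ is admissible and gives $\ell_\infty=1$.

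If $m<m'$, put $t^*=2/(m+m')$. Every admissible pair has $t_1\le t^*$ or $t_2\ge t^*$, so the maximum is at least $((m'-m)/(m'+m))^2$. Equality holds at $t_1=t_2=t^*$, and thus $\ell_\infty=K(\kappa)$. □

For example, take $\alpha_n=1/(n+1)$ in part (3). If $\beta B$ equals $4/5$ on the line and $1/5$ on its complement, the scheme converges for every contraction and every problem whose solutions lie on the line. If the two weights are exchanged, $\kappa$ and $\kappa_e$ stay the same, but the threshold falls from $1$ to $4/5$.
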